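# Sharp regularity thresholds for Jeffreys' prior to be the Hausdorff measure for the Kullback-Leibler distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\{P_\vartheta\mid\vartheta\in\Theta\}$, $\Theta\subset\mathbb R^k$ open, be a dominated family which is injective and continuous in total variation. Doster showed that Jeffreys' prior, suitably normalized, is the $\frac k2$-dimensional Hausdorff measure w.r.t. Kullback-Leibler distance if the root density and the log-likelihood satisfy $C^2$ conditions. We prove this formula without assuming differentiability, for every $\varphi$-divergence with nondegenerate quadratic behaviour of $\varphi$ at $1$. It suffices that the divergence is $O(|\vartheta-\vartheta'|^2)$ at every point and that the part due to extreme likelihood ratios is $o(|\vartheta-\vartheta'|^2)$ at almost every point.

We then determine exactly which locally uniform quadratic bounds on a second divergence guarantee the formula. For the Kullback-Leibler distance, such a bound on the distance itself is not enough. It becomes enough for families in a Denjoy-Carleman class with weight $M_j=m_1\cdots m_j$, where $m_1\ge1$ and $m_j/j$ is nondecreasing, if and only if $\liminf_n\sum_{n<j\le 2^n}1/m_j>0$. This includes the real analytic class and excludes some quasianalytic classes.

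Keywords: Hausdorff measure, Jeffreys' prior, area formula, Kullback-Leibler distance, $\varphi$-divergence, Denjoy-Carleman class
AMS classification numbers: 28A78, 62B10, 26E10

## 1 Introduction

Throughout, $\mathcal F=\{P_\vartheta\mid\vartheta\in\Theta\}$ is a family of probability measures on $(\Omega,\mathcal A)$ with densities $f_\vartheta$ w.r.t. a $\sigma$-finite measure $\mu$. The set $\Theta\subset\mathbb R^k$ is open, and $\vartheta\mapsto f_\vartheta\in L^1(\mu)$ is injective and continuous. Put $\Phi(\vartheta):=\sqrt{f_\vartheta}\in L^2(\mu)$. The Hellinger and Kullback-Leibler distances are
$$d(\vartheta,\vartheta'):=\|\Phi(\vartheta)-\Phi(\vartheta')\|_2,\qquad \mathcal K(\vartheta,\vartheta'):=\int f_\vartheta\ln\frac{f_\vartheta}{f_{\vartheta'}}\,d\mu .$$
Where $\Phi$ is differentiable, $I:=4D\Phi^*D\Phi$ is the Fisher information matrix. If this is so almost everywhere, we normalize Jeffreys' prior as
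$$\mathcal J(E):=c_k\int_E\sqrt{\det I}\;d\lambda^k,\qquad c_k:=2^{k/2}/\omega_k ,$$
where $\omega_k$ is the volume of the Euclidean unit ball.

Doster [3, Theorem 3.3] proved that the $\frac k2$-dimensional Hausdorff measure w.r.t. $\mathcal K$ equals $\mathcal J$ on Borel sets. His condition C2 requires that $\Phi$ and the maps $\vartheta'\mapsto f_\vartheta\ln(f_{\vartheta'}/f_\vartheta)\in L^1(\mu)$ be twice continuously differentiable, the second derivative of the latter being jointly continuous. For the Hellinger distance he needs only that $\Phi$ is locally Lipschitz (condition C1), because Kirchheim's area formula [7] applies to metrics. The later Hausdorff-Jeffreys measure of Lê and Tuzhilin [8] is also built from a metric. We know of no later improvement for $\mathcal K$.

We first replace C2 by two pointwise conditions: a quadratic bound at every point and a tail condition at almost every point. These give the formula for $\varphi$-divergences in general (Theorem 3.2). We then ask when the tail condition can be omitted for *Lipschitz* families, that is, when a divergence is locally at most $C|\vartheta-\vartheta'|^2$. Theorem 4.2 characterizes the pairs of divergences such that the Lipschitz property for one implies the formula for the other. In particular the analogue of C1 is insufficient for $\mathcal K$, even if $\Phi$ is $C^\infty$. Theorem 5.3 identifies the Denjoy-Carleman classes, with weights as in the abstract, in which it is sufficient. Both equivalences concern classes of families. We do not claim that the tail condition is necessary for the formula in an individual family.

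The local comparison of divergences with Fisher information is classical (cf. [10, chap. 7]; cf. [14, Lemma F.1] for bounded likelihood ratios). Wong and Shen [13] bound $\mathcal K$ by a multiple of $d^2$ under a moment condition. Kaji [6] characterizes such bounds by the contribution of likelihood ratios above $4$, and we split the integral in the same place. It is also known that quadratic approximation can fail along a sequence of distributions (cf. [12, Remark 8]). These results do not decide the present question. A Hausdorff measure depends on exact constants, but its coverings can avoid exceptional points and scales. The analytic tools of section 5 are due to Glaeser [4] and to Bang [1] (cf. [9], [11]).

The letters $c,C$ denote positive constants that may change from line to line, and $\Delta:=\vartheta'-\vartheta$.

## 2 Hausdorff measures with respect to a pointwise quadratic distance

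Let $D:\Theta\times\Theta\to[0,\infty]$ vanish exactly on the diagonal. As in [3, section 2], put $\operatorname{diam}_DA:=\sup_{x,y\in A}D(x,y)$ and
$$\mathcal H^{D}(A):=\sup_{\delta>0}\ \inf\Big\{\sum_{i=1}^\infty(\operatorname{diam}_DA_i)^{k/2}\ \Big|\ A\subset\bigcup_iA_i,\ \operatorname{diam}_DA_i\le\delta\Big\},$$
with $\inf\emptyset=\infty$. This outer measure is unchanged if the arguments of $D$ are interchanged. It is additive on two sets $A,A'$ with $\inf_{A\times A'}D>0$, since no set of small diameter meets both.

For a positive definite matrix $G$ let $q_G(x,y):=\frac12\langle G(x-y),x-y\rangle$. The Euclidean case and a linear change of variables give
$$\mathcal H^{q_G}=c_k\sqrt{\det G}\;\lambda^k \tag{2.1}$$
on all sets, where $\lambda^k$ is outer Lebesgue measure.

The area formula [3, Prop. 2.7] assumes an estimate that is uniform over pairs of nearby points. We need a version in which one point is fixed.

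**Proposition 2.1** *Let $D$ be lower semicontinuous in its first argument, with $D\ge c\,d^2$. Let $E\subset\Theta$ be a Borel set and $I$ a Borel map from $E$ to the positive semidefinite matrices. All limits refer to $\vartheta'\to\vartheta$ with $\vartheta$ fixed.*

*(a) If $D(\vartheta,\vartheta')\ge\frac12\langle I(\vartheta)\Delta,\Delta\rangle+o(|\Delta|^2)$ for each $\vartheta\in E$, then $\mathcal H^D(E)\ge c_k\int_E\sqrt{\det I}\,d\lambda^k$.*

*(b) If $D(\vartheta,\vartheta')\le\frac12\langle I(\vartheta)\Delta,\Delta\rangle+o(|\Delta|^2)$ for each $\vartheta\in E$, then $\mathcal H^D(E)\le c_k\int_E\sqrt{\det I}\,d\lambda^k$.*

*(c) If $\lambda^k(E)=0$ and $D(\vartheta,\vartheta')=O(|\Delta|^2)$ for each $\vartheta\in E$, then $\mathcal H^D(E)=0$.*

**Proof:** We write scalars for multiples of the identity matrix. In (a) and (b) we may assume that $E$ and $I$ are bounded, by monotone convergence and by countable subadditivity respectively. In (a) we may also assume $I\ge\eta$ for some $\eta>0$, and we then take $\varepsilon<\eta/3$ below. Given $\varepsilon>0$, partition $E$ into finitely many Borel sets $E_i$ on which $\|I-G_i\|\le\varepsilon$, where $G_i$ is a value of $I$.

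(a) Take compact sets $F_i\subset E_i$. They have positive $d$-distance from each other, so $\mathcal H^D(E)\ge\sum_i\mathcal H^D(F_i)$. The sets
$$F_{i,n}:=\{\vartheta\in F_i\mid D(\vartheta,\vartheta')\ge q_{G_i-2\varepsilon}(\vartheta,\vartheta')\text{ whenever }|\Delta|<1/n\}$$
increase to $F_i$. Hence $\lambda^k(F_{i,n})\to\lambda^k(F_i)$, whether or not they are measurable.

Since $\Phi$ is a homeomorphism on $F_i$, subsets of $F_{i,n}$ with sufficiently small $D$-diameter have Euclidean diameter less than $1/n$. Their $D$-diameter is then at least their $q_{G_i-2\varepsilon}$-diameter. By (2.1),
$$\mathcal H^D(F_i)\ge c_k\sqrt{\det(G_i-2\varepsilon)}\,\lambda^k(F_i).$$
Exhausting $E_i$ by compact sets gives $\mathcal H^D(E)\ge c_k\int_E\sqrt{\det(I-3\varepsilon)}\,d\lambda^k$. Let $\varepsilon\to0$.

(b) For positive definite $G$ the set
$$C_n(G):=\{\vartheta\in\Theta\mid D(\vartheta,\vartheta')\le q_G(\vartheta,\vartheta')\text{ whenever }|\Delta|<1/n\}$$
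is closed in $\Theta$, by lower semicontinuity. Comparing the diameters of small sets gives $\mathcal H^D\le\mathcal H^{q_G}$ on subsets of $C_n(G)$. The sets $C_n(G_i+2\varepsilon)$, $n\in\mathbb N$, cover $E_i$. Making them disjoint and using (2.1), we get $\mathcal H^D(E)\le c_k\int_E\sqrt{\det(I+3\varepsilon)}\,d\lambda^k$. Let $\varepsilon\to0$.

(c) The sets $C_n(n)$ cover $E$, and $\mathcal H^D(E\cap C_n(n))\le c_kn^{k/2}\lambda^k(E)=0$. ∘

## 3 The area formula for Hausdorff measures with respect to $\varphi$-divergences

A *generator* is a convex function $\varphi:(0,\infty)\to[0,\infty)$ with $\varphi(t)/(t-1)^2\to\frac12$ as $t\to1$. Put $\hat\varphi(p,q):=q\varphi(p/q)$ for $p,q>0$. Extend it by $\hat\varphi(0,0):=0$, and by taking limits on the rest of the boundary. Define
$$D_\varphi(\vartheta,\vartheta'):=\int\hat\varphi(f_\vartheta,f_{\vartheta'})\,d\mu .$$
The generators $t\ln t-t+1$ and $2(\sqrt t-1)^2$ give $\mathcal K$ and $2d^2$. The generator $t\varphi(1/t)$ gives $D_\varphi$ with its arguments interchanged. By Fatou's lemma $D_\varphi$ is lower semicontinuous.

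We say that *the area formula holds for $D_\varphi$* if $\mathcal H^{D_\varphi}(E)=\mathcal J(E)$ for all Borel sets $E\subset\Theta$.

Call a pair $(p,q)$ *extreme* if $p>4q$ or $q>4p$. By convexity, $\hat\varphi(p,q)/(\sqrt p-\sqrt q)^2$ is bounded below by a positive constant. It is bounded above on pairs that are not extreme, and it tends to $2$ as $p/q\to1$. Moreover
$$\max(p,q)\le4(\sqrt p-\sqrt q)^2\quad\text{for extreme pairs.}\tag{3.1}$$
Let $S=S(\vartheta,\vartheta')\subset\Omega$ be the set where $(f_\vartheta,f_{\vartheta'})$ is extreme, and put $T_\varphi(\vartheta,\vartheta'):=\int_S\hat\varphi(f_\vartheta,f_{\vartheta'})\,d\mu$. Then
$$c\,d^2\le D_\varphi\le C\,d^2+T_\varphi .\tag{3.2}$$
Our regularity conditions at a point $\vartheta$ are

**L:** $D_\varphi(\vartheta,\vartheta')=O(|\Delta|^2)$ as $\vartheta'\to\vartheta$.

**T:** $T_\varphi(\vartheta,\vartheta')=o(|\Delta|^2)$ as $\vartheta'\to\vartheta$.

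**Proposition 3.1** *If $\Phi$ is differentiable at $\vartheta$, then as $\vartheta'\to\vartheta$*
$$\int_S\max(f_\vartheta,f_{\vartheta'})\,d\mu=o(|\Delta|^2),\qquad D_\varphi(\vartheta,\vartheta')=\tfrac12\langle I(\vartheta)\Delta,\Delta\rangle+T_\varphi(\vartheta,\vartheta')+o(|\Delta|^2).$$

**Proof:** Put $a:=\Phi(\vartheta)$ and $b:=\Phi(\vartheta')$, so that $b=a+\langle u,\Delta\rangle+o(|\Delta|)$ in $L^2(\mu)$. Since $b\ge0$ for both signs of $\Delta$, the gradient $u$ vanishes a.e. on $\{a=0\}$. Thus the finite measure $|u|^2\mu$ is absolutely continuous w.r.t. $P_\vartheta$.

For $0<\eta<\frac12$ let $S_\eta:=\{|b-a|>\eta a\}$, a set containing $S$. We have $P_\vartheta(S_\eta)\le\eta^{-2}\|b-a\|_2^2\to0$, and therefore
$$\int_{S_\eta}(b-a)^2d\mu\le2|\Delta|^2\int_{S_\eta}|u|^2d\mu+o(|\Delta|^2)=o(|\Delta|^2).$$
With (3.1) this gives the first assertion. It also shows that $S_\eta\setminus S$ contributes $o(|\Delta|^2)$ to $D_\varphi$.

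Outside $S_\eta$ the integrand of $D_\varphi$ differs from $2(b-a)^2$ by at most $\varepsilon(\eta)(b-a)^2$, where $\varepsilon(\eta)\to0$ as $\eta\to0$. Finally $2\|b-a\|_2^2=\frac12\langle I(\vartheta)\Delta,\Delta\rangle+o(|\Delta|^2)$. Let first $\Delta\to0$ and then $\eta\to0$. ∘

**Theorem 3.2** *Let $\varphi$ be a generator.*

*(a) If L holds a.e., then $\Phi$ is differentiable a.e. and $\mathcal H^{D_\varphi}\ge\mathcal J$ on Borel sets.*

*(b) If L and T hold a.e., there is a Borel set $Z$ with $\lambda^k(Z)=0$ such that $\mathcal H^{D_\varphi}(E\setminus Z)=\mathcal J(E)$ for all Borel sets $E\subset\Theta$. The area formula holds if and only if $\mathcal H^{D_\varphi}(Z)=0$.*

*(c) If L holds at every point and T holds a.e., the area formula holds for $D_\varphi$.*

**Proof:** For differentiability we use Stepanov's argument. By (3.2) the relatively closed sets
$$F_n:=\{\vartheta\in\Theta\mid d(\vartheta,\vartheta')\le n|\Delta|\text{ whenever }|\Delta|<1/n\}$$
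cover almost all of $\Theta$. As $\Phi$ is bounded, it is Lipschitz on $F_n$. By Kirszbraun's theorem this restriction has a Lipschitz extension $\Phi_n:\mathbb R^k\to L^2(\mu)$. By Rademacher's theorem for Hilbert space valued maps, $\Phi_n$ is differentiable a.e. (cf. [2] for both).

If $\vartheta\in F_n$ is a density point of $F_n$, then $\vartheta'$ lies within $o(|\Delta|)$ of a point of $F_n$. Hence $\|\Phi(\vartheta')-\Phi_n(\vartheta')\|_2=o(|\Delta|)$. So $\Phi$ is differentiable on a Borel set of full measure, and $I$ is Borel there as a limit of continuous functions.

Since $T_\varphi\ge0$, Propositions 3.1 and 2.1(a) give (a). For (b), choose a Borel null set $Z$ outside which $\Phi$ is differentiable and T holds, and apply Proposition 2.1(a) and (b) to $E\setminus Z$. The equivalence follows from monotonicity and subadditivity. Part (c) follows from (b) and Proposition 2.1(c). ∘

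For $D_\varphi=2d^2$, condition T holds wherever $\Phi$ is differentiable, and we recover the known Hellinger case. For $\mathcal K$, the next corollary shows that Theorem 3.2 contains Doster's result. Of C2 it retains only a Taylor expansion of the log-likelihood at each point.

**Corollary 3.3** *Suppose that for each $\vartheta\in\Theta$ there are a $P_\vartheta$-integrable vector $s$ and matrix $W$ such that*
$$\ell_\Delta:=\ln(f_{\vartheta+\Delta}/f_\vartheta)=\langle s,\Delta\rangle+\langle W\Delta,\Delta\rangle+r_\Delta,\qquad \int|r_\Delta|\,dP_\vartheta=o(|\Delta|^2).$$
*Then the area formula holds for $\mathcal K$.*

**Proof:** From $\mathcal K=-\int\ell_\Delta\,dP_\vartheta\ge0$ we get $\int s\,dP_\vartheta=0$, and hence L at every point. Let $\Phi$ be differentiable at $\vartheta$, with gradient $u$. Comparing limits in probability of difference quotients gives $s=2u/\Phi(\vartheta)\in L^2(P_\vartheta)$. Proposition 3.1 yields $P_\vartheta(S)=o(|\Delta|^2)$ and
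$$\begin{aligned}T_\varphi&\le\int_S|\ell_\Delta|\,dP_\vartheta+\int_S\max(f_\vartheta,f_{\vartheta'})\,d\mu\\&\le|\Delta|\,\|s\|_{L^2(P_\vartheta)}P_\vartheta(S)^{1/2}+|\Delta|^2\int_S\|W\|\,dP_\vartheta+o(|\Delta|^2)=o(|\Delta|^2).\end{aligned}$$
So T holds a.e. ∘

## 4 The area formula under a Lipschitz condition

Let $\psi$ be a generator. We call $\mathcal F$ *$D_\psi$-Lipschitz* if every point has a neighbourhood in which $D_\psi(\vartheta,\vartheta')\le C|\Delta|^2$ for all pairs. For $2d^2$ this is C1. We measure the growth of a generator by the nondecreasing function
$$\gamma_\varphi(t):=\varphi(t)/t+\varphi(1/t),\qquad t\ge1,$$
with $\gamma_\varphi(\infty)$ its limit. For $\mathcal K$ it equals $(1-1/t)\ln t$. In general
$$\hat\varphi(p,q)+\hat\varphi(q,p)=p\,\gamma_\varphi(p/q)\qquad(p\ge q\ge0,\ p>0).\tag{4.1}$$

The counterexamples in this section and the next come from one construction. It places rare events at every dyadic scale of the parameter. For $\nu\ge3$ put $h_\nu:=2^{-\nu}$ and
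$$U_\nu:=\{x\in\mathbb R\mid\operatorname{dist}(x,16h_\nu\mathbb Z)\le h_\nu\},\qquad V_\nu:=\{x\in\mathbb R\mid\operatorname{dist}(x,16h_\nu\mathbb Z)\ge3h_\nu\}.$$
Suppose we are given smooth functions $\chi_\nu:\mathbb R\to[0,1]$ and numbers $t_\nu>1$, $w_\nu>0$ with
$$|\chi_\nu'|\le2/h_\nu,\qquad\sum_\nu w_\nu h_\nu^{-2}\le\varepsilon\le\frac1{16k}.$$
Put $\tau_\nu:=t_\nu^{-1/2}$ and $p_\nu:=w_\nu\big(\tau_\nu+(1-\tau_\nu)\chi_\nu^2\big)^2$, so that $w_\nu/t_\nu\le p_\nu\le w_\nu$.

Let $\Omega$ consist of a point $*$ and the triples $(\nu,i,l)$ with $\nu\ge3$, $0\le i\le7$, $1\le l\le k$, and let $\mu$ be counting measure. For $\vartheta\in\Theta:=(0,1)^k$ define
$$f_\vartheta(\nu,i,l):=p_\nu(\vartheta_l-2ih_\nu),\qquad f_\vartheta(*):=1-\sum_{\nu,i,l}f_\vartheta(\nu,i,l)\ \ge\tfrac12 .$$

**Lemma 4.1** *This family has the following properties.*

*(a) $\Phi$ is Lipschitz, and $\mathcal J\le C\varepsilon^{k/2}\lambda^k$ with $C$ depending only on $k$.*

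*(b) If $\sup_\nu w_\nu\gamma_\psi(t_\nu)h_\nu^{-2}<\infty$, the family is $D_\psi$-Lipschitz.*

*(c) Suppose there are $s_\nu\ge1$ with $w_\nu\gamma_\varphi(s_\nu)\ge h_\nu^2$ such that $p_\nu(x)\ge w_\nu/16$ and $p_\nu(x)\ge s_\nu p_\nu(y)$ for all $x\in U_\nu$, $y\in V_\nu$. Then the family is injective and $\mathcal H^{D_\varphi}\ge c_k(1024k)^{-k/2}\lambda^k$.*

*(d) If $\sum_\nu\sqrt{w_\nu}\,\|(\chi_\nu^2)^{(j)}\|_\infty<\infty$ for every $j\ge1$, then $\Phi$ is $C^\infty$.*

**Proof:** (a) We have $|(\sqrt{p_\nu})'|\le4\sqrt{w_\nu}/h_\nu$, so the triples contribute at most $128\varepsilon|\Delta|^2$ to $d^2$. By the Cauchy-Schwarz inequality, $|f_\vartheta(*)-f_{\vartheta'}(*)|^2$ is at most four times their contribution. Since $f_\vartheta(*)\ge\frac12$, it follows that $d^2\le384\varepsilon|\Delta|^2$, and hence $I\le1536\varepsilon$.

(b) By (a) and (3.2) it suffices to bound $T_\psi$. The point $*$ is never in $S$. For a triple in $S$ we have, dropping the index $\nu$, $p(x)>4p(y)$ with $|x-y|\le|\Delta|$. This means
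$$(1-\tau)\chi(x)^2>\tau+2(1-\tau)\chi(y)^2 .$$
So $\tau<\chi(x)^2$ and $\chi(y)<\chi(x)/\sqrt2$. The first inequality gives $p(x)\le4w\chi(x)^4$. The second gives $\chi(x)\le4(\chi(x)-\chi(y))\le8|\Delta|/h$. By (4.1) the triple contributes at most
$$p(x)\gamma_\psi(t)\le Ch^2\min(1,|\Delta|^4h^{-4}).$$
There are $8k$ triples for each dyadic $h$. Summing over $h\le|\Delta|$ and over $h>|\Delta|$ gives $T_\psi\le C|\Delta|^2$.

(c) For $\vartheta\ne\vartheta'$ choose $l$ with $|\Delta_l|\ge|\Delta|/\sqrt k$, and $\nu\ge3$ with $4h_\nu<|\Delta_l|\le8h_\nu$. For some $i$ we have $\vartheta_l-2ih_\nu\in U_\nu$, and then $\vartheta'_l-2ih_\nu\in V_\nu$. This single triple and (4.1) give
$$D_\varphi(\vartheta,\vartheta')+D_\varphi(\vartheta',\vartheta)\ge\frac{w_\nu}{16}\gamma_\varphi(s_\nu)\ge\frac{h_\nu^2}{16}\ge\frac{|\Delta|^2}{1024k}.$$
Thus the $D_\varphi$-diameter of any set is at least its $q_G$-diameter for $G=1/(1024k)$. Apply (2.1).

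(d) The coordinates of $\Phi$ at the triples, and all their derivatives, have summable suprema. So they define a $C^\infty$ map into $\ell^1\subset\ell^2$. Then $f_\vartheta(*)\ge\frac12$ is smooth, and so is its square root. ∘

**Theorem 4.2** *For generators $\varphi,\psi$ and any $k\ge1$ the following are equivalent.*

*(i) The area formula holds for $D_\varphi$ in every $D_\psi$-Lipschitz family with $k$ parameters.*

*(ii) $\gamma_\varphi$ is bounded, or $\gamma_\varphi(t)/\gamma_\psi(t)\to0$ as $t\to\infty$.*

*If (ii) fails, then for every $R>0$ there is a family on $\Theta=(0,1)^k$, with countable $\Omega$, positive densities and $\Phi\in C^\infty$, which is both $D_\varphi$- and $D_\psi$-Lipschitz and satisfies*
$$\mathcal H^{D_\varphi}(E)>R\,\mathcal J(E)\quad\text{for all Borel sets }E\subset\Theta\text{ with }\lambda^k(E)>0.\tag{4.2}$$

**Proof:** Assume (ii) and let $\mathcal F$ be $D_\psi$-Lipschitz. By (3.2), $\Phi$ is locally Lipschitz, hence differentiable a.e. For $r>4$ put $\eta(r):=\sup_{t\ge r}\gamma_\varphi(t)/\gamma_\psi(t)$. Split $S$ according to whether the ratio of the larger density to the smaller exceeds $r$. Then (4.1) gives
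$$T_\varphi(\vartheta,\vartheta')\le\gamma_\varphi(r)\int_S\max(f_\vartheta,f_{\vartheta'})\,d\mu+\eta(r)\big(D_\psi(\vartheta,\vartheta')+D_\psi(\vartheta',\vartheta)\big).$$
If $\gamma_\varphi$ is bounded, we take $r=\infty$ and omit the last term. By (3.1) and (3.2), L holds everywhere. Where $\Phi$ is differentiable the integral is $o(|\Delta|^2)$ by Proposition 3.1, and letting $r\to\infty$ gives T. So Theorem 3.2(c) applies.

Now let (ii) fail. We can then choose $t_\nu>1$ with
$$\gamma_\varphi(t_\nu)\ge2^{\nu^2}/\varepsilon,\qquad\gamma_\psi(t_\nu)\le C\gamma_\varphi(t_\nu).$$
Fix a smooth $16$-periodic function $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le2$, equal to $1$ on $[-1,1]$ and to $0$ on $[3,13]$. Put
$$\chi_\nu(x):=\chi(x/h_\nu),\qquad w_\nu:=h_\nu^2/\gamma_\varphi(t_\nu),\qquad s_\nu:=t_\nu .$$
Then $p_\nu=w_\nu$ on $U_\nu$ and $p_\nu=w_\nu/t_\nu$ on $V_\nu$. The hypotheses of Lemma 4.1(c) hold, and those of (b) hold for both $\varphi$ and $\psi$. Those of (d) hold because $\sum_\nu2^{-\nu^2/2+j\nu}<\infty$. For small $\varepsilon$, parts (a) and (c) give (4.2). ∘

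**Remark 4.3** Taking $\psi=\varphi$, we see that the analogue of C1 suffices exactly when $\gamma_\varphi$ is bounded. This covers the Hellinger and Jensen-Shannon divergences but not $\mathcal K$. The $D_\psi$-Lipschitz property guarantees the area formula for $\mathcal K$ exactly when $\gamma_\psi(t)/\ln t\to\infty$, however slowly.

The failure cannot be repaired by changing the constant $c_k$. Add to $\Theta$ a disjoint cube carrying an injective affine family of positive probability vectors on $k+1$ new sample points. On that cube the two measures agree and are nonzero. So by (4.2) with $R=1$ they are not proportional on the union.

## 5 The area formula for the Kullback-Leibler distance in Denjoy-Carleman classes

Let $m_1\ge1$, let $m_j/j$ be nondecreasing, and put $M_0:=1$, $M_j:=m_1\cdots m_j$. We say that $\mathcal F$ is *of class $C\{M\}$* if $\vartheta\mapsto f_\vartheta\in L^1(\mu)$ is $C^\infty$ and, on each compact subset of $\Theta$,
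$$\|\partial^\alpha f_\vartheta\|_1\le C^{|\alpha|+1}M_{|\alpha|}\quad\text{for all multi-indices }\alpha .$$
For $m_j=j$ this is real analyticity in total variation. The densities may vanish, and nothing is assumed about their logarithms or square roots. Put
$$\sigma(n):=\sum_{n<j\le2^n}\frac1{m_j}.$$

We begin with a criterion for the reversed distance $\mathcal K^*(\vartheta,\vartheta'):=\mathcal K(\vartheta',\vartheta)$, which has the same Hausdorff measure as $\mathcal K$.

**Lemma 5.1** *Let $B\subset\Theta$ be a closed ball and $B'$ the concentric open ball of half the radius. Suppose that $f_\vartheta=f(\vartheta,\cdot)$ on $B$, where $f(\cdot,\omega)\ge0$ is $C^2$, and that*
$$F(\omega):=\max_Bf(\cdot,\omega)+\max_B\|\nabla^2f(\cdot,\omega)\|$$
*is integrable. Then $\Phi$ is Lipschitz on $B'$, and $\mathcal K^*$ satisfies L and T at every $\vartheta\in B'$ with*
$$\int_{\{F>0\}}F\ln(F/f_\vartheta)\,d\mu<\infty .\tag{5.1}$$

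**Proof:** Let $r$ be the radius of $B$. On $B'$, Taylor's formula gives $0\le f-t|\nabla f|+Ft^2/2$ for $0\le t\le r/2$. Taking $t=\frac r2\sqrt{f/F}$ yields Glaeser's inequality $|\nabla f|^2\le CFf$, which also holds at zeros of $f$. Hence
$$(\sqrt{f_\vartheta}-\sqrt{f_{\vartheta'}})^2\le CF|\Delta|^2\qquad(\vartheta,\vartheta'\in B'),$$
and $\Phi$ is Lipschitz on $B'$. By (3.1), on $S$ we have
$$f_{\vartheta'}\ln\frac{f_{\vartheta'}}{f_\vartheta}-f_{\vartheta'}+f_\vartheta\le\max(f_\vartheta,f_{\vartheta'})\Big(1+\ln\frac F{f_\vartheta}\Big)\le C|\Delta|^2F\Big(1+\ln\frac F{f_\vartheta}\Big).$$
Under (5.1), $f_\vartheta>0$ a.e. on $\{F>0\}$. So the indicator of $S$ tends to $0$ a.e. as $\vartheta'\to\vartheta$. Dominated convergence gives T, and (3.2) gives L. ∘

To verify (5.1) we estimate the logarithm of a smooth function by Bang's method. Related Remez inequalities are proved in [9] and [11]. In the next lemma $m_j/j$ need not be monotone.

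**Lemma 5.2** *Let $1\le m_1\le m_2\le\cdots$, $m_j\le Cj^2$, and $\sigma(n)\ge\kappa>0$ for all $n\ge n_0\ge2$. For $0<\rho<\kappa/e$ there is a constant $C'$ such that*
$$\int_0^\rho\ln\frac1{|g(x)|}\,dx\le C'\,|g(0)|^{-3/4}$$
*for all $g\in C^\infty[0,\rho]$ with $g(0)\ne0$ and $|g^{(j)}|\le M_j$, $j\ge0$.*

**Proof:** Consider Bang's function
$$b(x):=\max_{j\ge0}\frac{|g^{(j)}(x)|}{e^jM_j}.$$
Its $j$-th term is at most $e^{-j}$, so $b$ is continuous. Where $b>e^{-q}$, with $q\in\mathbb N$, only the terms $j<q$ matter. There $b$ is locally Lipschitz with $|b'|\le e\,m_q\,b$ a.e. Consequently $b$ needs an interval of length at least $1/(em_q)$ to descend from $e^{-(q-1)}$ to $e^{-q}$.

Put $n:=\max(n_0,\lceil\ln(1/|g(0)|)\rceil)$ and $N:=2^n$. Since $b(0)\ge e^{-n}$ and $\rho<\sigma(n)/e$, we have $b>e^{-N}$ throughout $[0,\rho]$.

Divide $[0,\rho]$ into at most $CN^2$ intervals of length at most $1/(3em_N)$. Fix one of them, with left endpoint $y$, and choose $j<N$ with $|g^{(j)}(y)|=e^jM_jb(y)$. On this interval $b\le e^{1/3}b(y)$, and so
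$$|g^{(j+1)}|\le e^{4/3}m_N|g^{(j)}(y)| .$$
As $e^{1/3}/3<\frac12$, it follows that $|g^{(j)}|\ge\beta:=\frac12e^{-N}$ on the whole interval.

For $u>0$ let $s$ be the measure of the part of this interval where $|g|\le\beta e^{-u}$. If $j=0$ then $s=0$. If $j\ge1$ and $s>0$, that part contains points $x_0<\dots<x_j$ with $|x_i-x_l|\ge|i-l|s/j$. The divided difference of $g$ at these points equals $g^{(j)}(\xi)/j!$ for some $\xi$. Hence
$$\frac\beta{j!}\le\beta e^{-u}\Big(\frac js\Big)^j\sum_{i=0}^j\frac1{i!\,(j-i)!}=\frac{\beta e^{-u}}{j!}\Big(\frac{2j}s\Big)^j .$$
Thus $s\le2Ne^{-u/N}$. Summing over the intervals, we get
$$\lambda^1\{x\in[0,\rho]\mid\ln(\beta/|g(x)|)\ge u\}\le\min(\rho,\,CN^3e^{-u/N}).$$
Integration over $u$ gives
$$\int_0^\rho\ln\frac1{|g|}\,dx\le CN\ln N\le Cn2^n\le Ce^{3n/4}\le C'|g(0)|^{-3/4},$$
because $\ln2<\frac34$. ∘

**Theorem 5.3** *Let $m_1\ge1$, let $m_j/j$ be nondecreasing, and let $k\ge1$. The area formula holds for $\mathcal K$ in every $\mathcal K$-Lipschitz family of class $C\{M\}$ with $k$ parameters if and only if*
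$$\liminf_{n\to\infty}\ \sum_{n<j\le2^n}\frac1{m_j}>0 .\tag{5.2}$$
*More precisely:*

*(a) Suppose (5.2) holds and $\mathcal F$ is any family of class $C\{M\}$. Then $\Phi$ is locally Lipschitz, and there is a Borel set $Z$ with $\lambda^k(Z)=0$ such that $\mathcal H^{\mathcal K}(E\setminus Z)=\mathcal J(E)$ for all Borel sets $E\subset\Theta$. The area formula holds if and only if $\mathcal H^{\mathcal K}(Z)=0$. This is the case if $\mathcal K$ satisfies L at every point.*

*(b) Suppose (5.2) fails. Then for every $R>0$ there is a $\mathcal K$-Lipschitz family of class $C\{M\}$ on $(0,1)^k$, with countable $\Omega$, positive densities and $\Phi\in C^\infty$, for which $\mathcal K$ satisfies (4.2).*

**Proof:** (a) We first pass to pointwise bounds. Fix a closed cube $Q\subset\Theta$. Each $\partial^\alpha f_\vartheta$ has a representative in $L^1(Q\times\Omega)$. By Fubini's theorem and a countable dense set of test functions, these are the weak derivatives of $f(\cdot,\omega)$ for almost every $\omega$. The Sobolev embedding $W^{k+1,1}(Q)\subset C(Q)$ gives a jointly measurable version $f\ge0$, smooth in $\vartheta$, with
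$$\int\max_Q|\partial^\alpha f(\cdot,\omega)|\,\mu(d\omega)\le C_1^{|\alpha|+1}M_{|\alpha|+k+1}$$
for some $C_1\ge1$. By dominated convergence this version is continuous in $L^1(\mu)$, so it represents $f_\vartheta$ for every $\vartheta\in Q$. With $A:=2C_1$, the function
$$G(\omega):=M_{k+1}\sum_\alpha\frac{\max_Q|\partial^\alpha f(\cdot,\omega)|}{A^{|\alpha|}M_{|\alpha|+k+1}}$$
is integrable.

For $0<G(\omega)<\infty$ put $g:=f(\cdot,\omega)/G(\omega)$. Then $0\le g\le1$. The $j$-th derivative of $g$ in any unit direction is bounded by $\tilde m_1\cdots\tilde m_j$, where $\tilde m_j:=kA\,m_{j+k+1}$. The sequence $\tilde m$ satisfies the hypotheses of Lemma 5.2, for two reasons. First, since $m_j\ge j$,
$$\sum_{n<j\le2^n}\frac1{\tilde m_j}\ge\frac1{kA}\Big(\sigma(n)-\frac{k+1}n\Big).$$
Second, the monotonicity of $m_j/j$ gives
$$\sigma(n)\le\frac n{m_n}\sum_{n<j\le2^n}\frac1j\le\frac{n^2}{m_n},$$
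so that $m_n\le Cn^2$ by (5.2).

Let $B$ be a closed ball whose diameter $\rho$ is admissible in Lemma 5.2 for $\tilde m$, and such that the concentric ball of three times the radius lies in $Q$. Let $F$ be as in Lemma 5.1. Suppose $F(\omega)>0$, and let $g$ attain its maximum $s>0$ over $B$ at $x_0$. The ball of radius $\rho$ about $x_0$ contains $B$ and lies in $Q$. Lemma 5.2 on each ray from $x_0$, together with polar coordinates, gives
$$\int_B\ln\frac1g\,d\lambda^k\le Cs^{-3/4}.$$
On the other hand, the Landau-Kolmogorov interpolation inequality $\|g\|_{C^2(B)}\le C\|g\|_{C^0(B)}^{3/4}\|g\|_{C^8(B)}^{1/4}$ gives
$$F(\omega)\le Cs^{3/4}G(\omega).$$
The constants do not depend on $\omega$, and the powers of $s$ cancel. Since $s\le1$, we obtain
$$\int_BF(\omega)\ln\frac{F(\omega)}{f(\vartheta,\omega)}\,\lambda^k(d\vartheta)\le F(\omega)\int_B\ln\frac Cg\,d\lambda^k\le CG(\omega).$$
Thus $F$ is integrable, and by Tonelli's theorem (5.1) holds for almost every $\vartheta\in B$.

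Varying $Q$ and $B$, we can cover $\Theta$ by countably many of the half balls $B'$. By Lemma 5.1, $\Phi$ is locally Lipschitz and $\mathcal K^*$ satisfies L and T a.e. Now apply Theorem 3.2(b) to $\mathcal K^*$ and use $\mathcal H^{\mathcal K^*}=\mathcal H^{\mathcal K}$. The last assertion is Proposition 2.1(c), applied to $\mathcal K$.

(b) We first show that the base $2$ in (5.2) can be enlarged. Put $\delta_n:=2^n/m_{2^n}$. Then $1/m_j\ge\delta_n/j$ for $j\le2^n$, and $1/m_j\le\delta_n/j$ for $j>2^n$. So $\sigma(n)\ge n\delta_n/2$ for large $n$, and for every integer $L\ge2$
$$\sum_{n<j\le L^n}\frac1{m_j}\le\sigma(n)+\delta_n\,n\ln L\le(1+2\ln L)\,\sigma(n).$$
As (5.2) fails, the left side has lower limit $0$.

Fix $\varepsilon\le1/(16k)$ and $\nu\ge3$, and write $h:=h_\nu$. Choose an integer $L\ge e^{32/h}$, and then $n$ such that $N:=L^n$ satisfies
$$\sum_{n<j\le N}\frac1{m_j}\le\frac h8,\qquad N\ge\frac{2^\nu}\varepsilon .$$
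With $\Lambda:=e^{8n/h}$ we have $\Lambda^4\le N$. Also $h/8\ge(N-n)/m_N\ge N/(2m_N)$, and therefore
$$m_i\ge4i/h\qquad(i\ge N).\tag{5.3}$$

We use the classical construction by repeated averaging (cf. [5, section 1.3]), but end it with a Gaussian kernel, since the class may be quasianalytic. Let
$$a_0:=\frac h4,\qquad a_j:=\frac h{8n}\quad(1\le j\le n),\qquad a_j:=\frac1{m_j}\quad(n<j\le N).$$
Define $\chi_\nu$ by convolving the indicator of $[-2h,2h]+16h\mathbb Z$ with the uniform densities on $[-a_j,a_j]$, $0\le j\le N$, and with the centred Gaussian density of variance $h^2/(8N)$.

Then $0\le\chi_\nu\le1$ and $|\chi_\nu'|\le1/(2a_0)=2/h$. The $a_j$ sum to at most $h/2$, and the Gaussian has mass at most $2e^{-N}$ outside $[-h/2,h/2]$. Hence
$$\chi_\nu\ge\tfrac12\ \text{ on }U_\nu,\qquad\chi_\nu\le2e^{-N}\ \text{ on }V_\nu .\tag{5.4}$$

To bound the derivatives of $\chi_\nu$, we put one derivative on each of the uniform factors $1,\dots,N$ in turn, and any remaining ones on the Gaussian. The derivative of the $i$-th uniform density has total mass $1/a_i$. The $r$-th derivative of the Gaussian has $L^1$ norm at most $\sqrt{r!}\,(\sqrt{8N}/h)^r$, by the $L^2$ norm of the Hermite polynomials. So the $i$-th differentiation costs a factor of at most

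- $8n/h$ for $i\le n$,
- $m_i$ for $n<i\le N$,
- $\sqrt{8N(i-N)}/h\le\sqrt2\,i/h\le m_i$ for $i>N$, by (5.3).

Since $(8n/h)^j\le\Lambda\,j!\le\Lambda M_j$, we get $|\chi_\nu^{(j)}|\le\Lambda M_j$ for all $j$.

Now put
$$w_\nu:=h^2/N,\qquad t_\nu:=e^{2N},\qquad s_\nu:=e^{2N}/64 .$$
Then $\sum_\nu w_\nu h_\nu^{-2}\le\varepsilon$, so the construction of section 4 applies. By (5.4), $p_\nu\ge w_\nu/16$ on $U_\nu$ and $p_\nu\le4w_\nu e^{-2N}$ on $V_\nu$. For $\gamma(t)=(1-1/t)\ln t$ we have $N\le\gamma(s_\nu)\le\gamma(t_\nu)\le2N$. Thus parts (b) and (c) of Lemma 4.1 apply to $\mathcal K$.

Finally, Leibniz' rule, $M_iM_{j-i}\le M_j$ and $\Lambda^4\le N$ give
$$\sqrt{w_\nu}\,|(\chi_\nu^2)^{(j)}|\le h_\nu2^jM_j,\qquad|p_\nu^{(j)}|\le h_\nu^2\,4^jM_j .$$
Both bounds are summable in $\nu$. The first shows that $\Phi\in C^\infty$, by Lemma 4.1(d). The second shows that the family is of class $C\{M\}$. For small $\varepsilon$, Lemma 4.1(a) and (c) give (4.2). ∘

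**Remark 5.4** Condition (5.2) holds for real analytic families. It also holds for the Denjoy weights $m_j=j\ln j\,\ln\ln j\cdots$ (for large $j$) with any fixed number of logarithmic factors. It fails whenever $\sum1/m_j<\infty$, and so in all Gevrey classes of order greater than one.

It is strictly stronger than the quasianalyticity condition $\sum1/m_j=\infty$. Put $n_1:=4$ and $n_{r+1}:=2^{n_r}$. Let $m_j:=j$ for $j\le4$, and $m_j:=r\,n_r\,j$ for $n_r<j\le n_{r+1}$. Then $\sigma(n_r)\sim(\ln2)/r$. So (5.2) fails although $\sum1/m_j=\infty$.

**Remark 5.5** The set $Z$ in Theorem 5.3(a) cannot be omitted, even for analytic families. Let $(q_n)$ enumerate the rationals in $\Theta=(0,1)$, and let $f_\vartheta(n)$ be proportional to $2^{-n}(\vartheta-q_n)^2$. This family is injective and analytic in $\ell^1$.

The lower semicontinuous function $\sum_n2^{-n}\ln(1/|x-q_n|)$ is infinite on a dense $G_\delta$ set $Y$, which is uncountable in every interval. If $x\in Y$ and $\vartheta\ne x$, the indices with $q_n$ near $x$ give $\mathcal K(\vartheta,x)=\infty$. So every set of finite $\mathcal K$-diameter that meets $Y$ is a single point. Hence $\mathcal H^{\mathcal K}$ is infinite on every nonempty open set, whereas $\mathcal J$ is locally finite.
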